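# The Set of Superlinear Orders of the Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

For a proper closed convex function $f$ on $R^n$, the set of all superlinear orders with which the proximal point algorithm converges to a given minimizer is studied. The proximal parameters are bounded above and away from zero, and the relative errors satisfy $\limsup\delta_k<1$. For $n=1$ the set is finite. For $n=2$ and $\delta_k\to0$ its closure is countable, although the set may be infinite. It can be an interval for $n=3$ with exact steps, and for $n=2$ with any fixed positive tolerance. In every dimension it is covered by finitely many intervals $[\omega,\omega^3]$. The best bound on their number is $2n$ when $\delta_k\to0$, and grows exponentially with $n$ for a fixed positive tolerance.

*Keywords:* Proximal point algorithm; Order of convergence; Growth condition; Relative error

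*AMS Subject Classification:* Primary 90C25, Secondary 65K05

## 1 INTRODUCTION

Let $f$ be a proper closed convex function on $R^n$ with a minimizer $x^*$, and fix $\tau>0$. The inexact proximal point algorithm passes from $x_k$ to a point $x_{k+1}$ at which some $g_{k+1}\in\partial f(x_{k+1})$ satisfies

$$\big\|c_kg_{k+1}-\|x_k-x_{k+1}\|^{\tau-1}(x_k-x_{k+1})\big\|\le\delta_k\|x_k-x_{k+1}\|^{\tau}.\tag{1}$$

This is Algorithm B of Wei, Qi and Birge [15]. The case $\tau=1$, $\sum\delta_k<\infty$ is due to Rockafellar [14]. We always assume that $0<\inf c_k\le\sup c_k<\infty$.

Extending results of Kort and Bertsekas [7], the paper [15] derives superlinear convergence of the iterates from $\limsup\delta_k<1$ and from lower and upper growth bounds on $f$ with a common exponent $p\in(1,\tau+1)$. For a unique minimizer these bounds force the order $\tau/(p-1)$. Further estimates of the order are given in [1,10,11], and one-dimensional examples are analysed in [4]. If the two exponents differ, the bounds only confine the order to an interval, and the order may depend on the starting point. This happens for the function $\sum_i|\xi_i|^{p_i}$ of the coordinates $\xi_i$.

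This suggests the following question. Which orders can occur for one and the same function, and can they fill the whole interval between the two growth bounds?

The closest results known to us concern gradient flows of real analytic functions. Kurdyka, Mostowski and Parusiński [9] proved that the trajectories tending to a critical point have only finitely many growth exponents, and Choi and Hung [6] obtained the corresponding exact rates. We know of no earlier description of the set of superlinear orders for a general convex function.

For $0\le\delta<1$, a *$\delta$-run* is a sequence satisfying (1) with $\limsup\delta_k\le\delta$, $x_k\neq x^*$ and $x_k\to x^*$. It has *order* $\omega\in(1,\infty)$ if

$$\lim_{k\to\infty}\frac{\log\|x_{k+1}-x^*\|}{\log\|x_k-x^*\|}=\omega.$$

Let $\Omega_\delta(f)$ be the set of orders of all $\delta$-runs. Let $\Omega_{\rm ex}(f)\subseteq\Omega_0(f)$ be the set of orders of the runs with $\delta_k=0$ and $c_k=1$. The size of $\Omega_\delta(f)$ depends on the dimension and the tolerance as follows.

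| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| $\delta=0$ | finite | countable closure, may be infinite | may be an interval |
| $0<\delta<1$ | finite | may be an interval | may be an interval |

Section 2 proves the restrictions in this table. It also shows that $\Omega_\delta(f)$ is covered by $N(n,\delta)$ intervals $[\omega,\omega^3]$, where $N(n,\delta)$ is a geometric packing number that cannot be lowered. Section 3 constructs the examples. They satisfy the lower growth assumption of [15], and those in the first row use exact steps. Section 4 contains final comments.

## 2 RESTRICTIONS ON THE SET OF ORDERS

### 2.1 Comparison of Runs

We take $x^*=0$ and $f(0)=0$. For a $\delta$-run of order $\omega$ and large $k$, put

$$r_k=\|x_k\|,\qquad \sigma_k=\log\log(1/r_k),\qquad v_k=x_k/r_k,\qquad a_k=g_{k+1}/\|g_{k+1}\|.$$

Then $\sigma_{k+1}-\sigma_k\to\log\omega$ and $r_{k+1}/r_k\to0$. Hence (1) gives

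$$\|g_{k+1}\|\asymp r_k^\tau,\qquad \liminf_{k\to\infty} a_k^Tv_k\ge\sqrt{1-\delta^2},\tag{2}$$

where $\asymp$ means that the ratio stays between two positive constants. We first record the standard consequence of growth bounds.

**PROPOSITION 2.1** *Suppose that $1<\omega_-\le\omega_+$, $\alpha,\beta>0$, and*

$$\alpha\|x\|^{1+\tau/\omega_-}\le f(x)\le\beta\|x\|^{1+\tau/\omega_+}\quad\text{near }0.\tag{3}$$

*Then $\Omega_\delta(f)\subseteq[\omega_-,\omega_+]$.*

*Proof* For $0\ne g\in\partial f(x)$, convexity gives $f(x)\le\|g\|\|x\|\le f(x+\|x\|g/\|g\|)$. Apply this at $x_{k+1}$, use (2) and (3), and take logarithms. ∎

On the scale $\sigma$, a run looks more and more like an arithmetic progression. We shall work with the limiting objects.

A *pattern* with spacing $\lambda>0$ and phase $\mu$ assigns unit vectors $a(s),v(s)$ to each *site* $s\in\mu+\lambda Z$. A family of patterns is *compatible* if the following two conditions hold.

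**(P1)** In each pattern, $a(s)^Tv(s)\ge\sqrt{1-\delta^2}$ and $a(s)^Tv(s+\lambda)\ge0$.

**(P2)** If $s,s'$ are sites of patterns with spacings $\lambda,\lambda'$, and $\lambda'<s'-s<\lambda$, then $a(s)^Tv'(s')\le0$.

The hypothesis of (P2) says that the step $[s'-\lambda',s']$ lies strictly inside the step $[s,s+\lambda]$. In other words, the first pattern overtakes the second.

A sequence of patterns *converges* if, with the sites suitably indexed by $Z$, all sites and vectors converge. Every sequence whose spacings lie in a compact subset of $(0,\infty)$ has a convergent subsequence. Compatibility is preserved by a common translation of all sites. It is also preserved by passage to the limit, because the hypothesis of (P2) is an open condition.

**LEMMA 2.1** *For every countable set $\Lambda\subseteq\log\Omega_\delta(f)$ there is a compatible family containing one pattern of each spacing $\lambda\in\Lambda$.*

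*Proof* Choose a run of order $e^\lambda$ for each $\lambda\in\Lambda$, and place its vectors $a_k,v_k$ at $\sigma_k-T$. By a diagonal argument, along some sequence $T\to\infty$ each run converges, after reindexing, to a pattern of spacing $\lambda$. Condition (P1) follows from (2) and $g_{k+1}^Tx_{k+1}\ge0$.

For (P2), consider two runs and indices $k,l\to\infty$ such that

$$\sigma'_l-\sigma_k\ge\eta,\qquad \sigma_{k+1}-\sigma'_{l+1}\ge\eta$$

for a fixed $\eta>0$. Then $\epsilon=r_{k+1}/r'_{l+1}\to0$ and, by (2), $\epsilon'=\|g'_{l+1}\|/\|g_{k+1}\|\to0$. Monotonicity of $\partial f$ gives

$$(g_{k+1}-g'_{l+1})^T(x_{k+1}-x'_{l+1})\ge0.$$

Dividing by $\|g_{k+1}\|r'_{l+1}$, we obtain $a_k^Tv'_{l+1}\le\epsilon+\epsilon'+\epsilon\epsilon'\to0$. This yields (P2). ∎

### 2.2 Arbitrary Dimension

Let $N(n,\delta)$ be the largest $m$ for which there are unit vectors $a_1,v_1,\dots,a_m,v_m\in R^n$ with

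$$a_i^Tv_i\ge\sqrt{1-\delta^2},\qquad a_i^Tv_j\le0\quad(i<j).\tag{4}$$

This is a conic relative of the convexified packing number of [2].

**PROPOSITION 2.2** *We have $N(n,0)=2n$ and, for $n\ge2$ and $0<\delta<1$,*

$$\exp\big((n-1)\delta^4/32\big)\le N(n,\delta)\le\big(1+2/\sqrt{1-\delta^2}\big)^n.$$

*Proof* For $\delta=0$, (4) says that the $v_i$ have pairwise nonpositive inner products. The largest number of such unit vectors is $2n$ [12]. In general, (4) gives $\|v_i-v_j\|\ge\sqrt{1-\delta^2}$ for $i\ne j$, and the upper bound follows by comparing volumes.

Put $\epsilon=\delta^2/4$, and take a maximal set of unit vectors $w_i\in R^{n-1}$ with pairwise inner products at most $\epsilon$. The caps $\{w:w^Tw_i\ge\epsilon\}$ cover the sphere, and each has normalized measure at most $e^{-(n-1)\epsilon^2/2}$ [3, Lemma 2.2]. The vectors

$$v_i=(w_i,\delta/2)/\sqrt{1+\epsilon},\qquad a_i=(w_i,-\delta/2)/\sqrt{1+\epsilon}$$

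satisfy (4), since $(1-\epsilon)/(1+\epsilon)\ge\sqrt{1-4\epsilon}$. This proves the lower bound. ∎

**THEOREM 2.1** *Let $0\le\delta<1$ and $N=N(n,\delta)$.*

(i) *For every proper closed convex $f$ on $R^n$, the set $\Omega_\delta(f)$ is covered by $N$ intervals of the form $[\omega,\omega^3]$ with $\omega>1$.*

(ii) *Any $N$ numbers in $(1,\infty)$ belong to $\Omega_\delta(f)$ for some finite convex $f$ on $R^n$. Hence $N$ cannot be lowered in* (i).

*Proof* (i) Suppose that $\lambda_1,\dots,\lambda_m\in\log\Omega_\delta(f)$ and $\lambda_j>3\lambda_{j+1}$. Take compatible patterns with these spacings. Choose a site $s_1$ of the first, and then successively a site

$$s_{j+1}\in(s_j+\lambda_{j+1},\,s_j+2\lambda_{j+1}]$$

of pattern $j+1$. Then $s_{j+1}+\lambda_{j+1}<s_j+\lambda_j$, so $\lambda_j<s_j-s_i<\lambda_i$ whenever $i<j$. By (P1) and (P2), the vectors at these sites satisfy (4). Thus $m\le N$.

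Consequently the set $Y=\log\log\Omega_\delta(f)$ does not contain $N+1$ points whose successive gaps exceed $\log3$. In particular it is bounded. Assuming $Y\ne\emptyset$, put $y_1=\inf Y$ and

$$y_{j+1}=\inf\{y\in Y:y>y_j+\log3\}$$

as long as this set is nonempty. If $y_{N+1}$ were defined, we could choose points from these sets close to $y_{N+1},y_N,\dots,y_1$, in that order, with all gaps greater than $\log3$. Hence at most $N$ intervals $[y_j,y_j+\log3]$ arise, and they cover $Y$.

(ii) Let $\omega_1>\dots>\omega_N>1$. Take vectors as in (4), put $p_i=1+\tau/\omega_i$ and $\gamma_i=a_i^Tv_i$, and define

$$f(x)=\max_i\,\big(\max\{0,a_i^Tx\}\big)^{p_i}.$$

At $rv_j$ with $r>0$ small, the terms with $i<j$ vanish and those with $i>j$ are smaller than the $j$th. Thus $p_j(\gamma_jr)^{p_j-1}a_j\in\partial f(rv_j)$.

Starting from a small $r_1>0$, let $r_{k+1}\in(0,r_k)$ solve

$$p_j(\gamma_jr_{k+1})^{p_j-1}=\gamma_j(r_k-r_{k+1})^\tau.$$

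Then $x_k=r_kv_j$ satisfies (1) with $c_k=1$ and $\delta_k=(1-\gamma_j^2)^{1/2}\le\delta$. The equation forces $r_k\to0$ and $r_{k+1}\asymp r_k^{\omega_j}$. ∎

### 2.3 The Line and the Plane

**THEOREM 2.2** *If $n=1$, then $\Omega_\delta(f)$ is finite for every $\delta\in[0,1)$.*

*Proof* By (P1), all vectors of a pattern have the same sign. If $\Omega_\delta(f)$ were infinite, Lemma 2.1 would give infinitely many compatible patterns with a common sign and distinct spacings.

Consider two of them, with spacings $\lambda>\lambda'$. The differences $s'-s$ of their sites form a coset of the group $\lambda Z+\lambda'Z$, and by (P2) this coset misses $(\lambda',\lambda)$. The group is therefore discrete, with generator at least $\lambda-\lambda'$. Since it contains $\lambda-\lambda'$, it equals $(\lambda-\lambda')Z$.

So if $\lambda_0$ is one of the spacings, all the others have the form $\lambda_0(1\pm1/m)$ with $m$ a positive integer. The set of spacings then has $\lambda_0$ as its only accumulation point. This cannot hold for two different choices of $\lambda_0$. ∎

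For the plane we use two classical facts (see [8]).

- *Weyl's criterion.* Probability measures on $R/Z$ converge to Lebesgue measure if their Fourier coefficients of every nonzero index tend to zero.
- *Kronecker's theorem.* If $\alpha_1,\dots,\alpha_m$ are linearly independent over the rationals, then the line $\{(T\alpha_1,\dots,T\alpha_m):T\in R\}$ is dense modulo $Z^m$.

**THEOREM 2.3** *If $n=2$, then the closure of $\Omega_0(f)$ is countable.*

*Proof* Suppose not. By Theorem 2.1, the closure of $\log\Omega_0(f)$ is a compact subset of $(0,\infty)$. Being uncountable, it contains a nonempty perfect set $\Pi$. Apply Lemma 2.1 to a countable dense subset $\Lambda$ of $\log\Omega_0(f)$. Call the resulting family $\mathcal F_0$ and its phases $\mu_\lambda$. Since $\delta=0$, (P1) gives $a(s)=v(s)$.

*Step 1. There is a compatible family $\mathcal F$, closed under limits, in which every spacing in $\Pi$ occurs with every phase.*

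Let $q_1,q_2,\dots$ be dense in $\Pi$. Each $q_j$ is an accumulation point of $\Lambda$. For $j\le m$, choose a set $\Lambda_{j,m}\subseteq\Lambda$ of $m^3$ numbers within $1/m$ of $q_j$. Exponentials with distinct frequencies are orthogonal in the mean. Hence the function

$$T\mapsto\sum_{j=1}^m\sum_{\nu=1}^m\Big|m^{-3}\sum_{\lambda\in\Lambda_{j,m}}e^{2\pi i\nu(\mu_\lambda+T)/\lambda}\Big|^2$$

has mean value $1/m$ on $R$. Choose $T_m$ at which it is at most $2/m$. By Weyl's criterion, for each fixed $j$ the numbers $(\mu_\lambda+T_m)/\lambda$, $\lambda\in\Lambda_{j,m}$, become equidistributed modulo 1 as $m\to\infty$.

Thus for each $j$ and each rational $\mu$ we can select patterns from the translated families $\mathcal F_0+T_m$ whose spacings tend to $q_j$ and which have a site tending to $\mu$. Along a diagonal subsequence, all these countably many selections converge. Their limits form a compatible family. Let $\mathcal F$ be its closure.

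*Step 2. For uncountably many $\lambda\in\Pi$, some pattern in $\mathcal F$ of spacing $\lambda$ satisfies $v(s)^Tv(s+\lambda)=0$ at all its sites.*

Let $E_j$ be the set of $(t,\lambda)\in R\times\Pi$ for which some member of $\mathcal F$ with spacing $\lambda$ has $t-\lambda/2$ as a site and satisfies

$$v(t-\lambda/2)^Tv(t+\lambda/2)\ge1/j.$$

This set is closed. Suppose that $(t,\lambda),(t,\lambda')\in E_j$ and $\lambda>\lambda'$. Since $\lambda'<(\lambda+\lambda')/2<\lambda$, (P2) gives $v(t-\lambda/2)^Tv'(t+\lambda'/2)\le0$. Therefore

$$\|v(t+\lambda/2)-v'(t+\lambda'/2)\|\ge1/j.$$

It follows that each section of $E_j$ with $t$ fixed is finite.

Equip $\Pi$ with a nonatomic Borel probability measure. By Fubini's theorem, for almost every $\lambda\in\Pi$ the set of $t$ with $(t,\lambda)\in\bigcup_jE_j$ is Lebesgue null. For such a $\lambda$, choose a phase for which the midpoints of all steps avoid this null set. By Step 1 and (P1), there is a pattern with the required property.

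*Step 3. A colouring.*

For each $\lambda$ from Step 2, fix such a pattern and one of its sites. Call a site *even* if it differs from the fixed site by a multiple of $2\lambda$. In the plane, two successive right angles give $v(s+2\lambda)=\pm v(s)$.

After passing to an uncountable subfamily, we may assume that the vectors at the fixed sites lie in one arc $U$ of length less than $\pi/2$. We may also assume that the numbers $1/\lambda$ are linearly independent over the rationals, since a maximal independent subset of an uncountable set of reals is uncountable.

Colour each even site according to whether its vector lies in $U$ or in $-U$. Vectors of the same colour have a positive inner product. Say that two points $(s,\lambda)$ and $(s',\lambda')$ are *linked* if $\lambda'<s'-s<\lambda$, or if this holds with the two points exchanged. Regard a site as a point whose second coordinate is its spacing. By (P2), linked even sites have different colours.

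*Step 4. An odd cycle.*

Let $b_1>b_2>b_3$ be accumulation points of the spacings retained in Step 3. Put $D=(b_1+2b_2+b_3)/2$. The points

$$(0,b_1),\qquad\big((b_1+b_2)/2,\,b_2\big),\qquad(D,b_3)$$

form a path with two links. Put $t=(b_1+b_3)/2$ and $t'=t+(t-D)/M$, where the integer $M$ is so large that $t'\in(b_3,b_1)$.

Continue the path by alternating two moves:

- decrease the first coordinate by $t$ and set the second equal to $b_1$;
- increase the first coordinate by $t'$ and set the second equal to $b_3$.

Each move is a link. Since $(M+1)t-Mt'=D$, after $2M+1$ moves we return to $(0,b_1)$. This gives a cycle with $2M+3$ links.

Being linked is an open condition. We may therefore replace the second coordinates of the vertices by distinct spacings from Step 3. By Kronecker's theorem, a common translation brings every first coordinate arbitrarily close to an even site of the corresponding pattern. These even sites form an odd cycle in which adjacent vertices have different colours, which is impossible. ∎

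## 3 FUNCTIONS WITH MANY ORDERS

We now prescribe the runs and build the function. As in the proof of [13, Theorem 24.8], the function is obtained as a supremum of affine functions with prescribed slopes. Other uses of convex interpolation to produce counterexamples can be found in [5]. Write

$$\rho(\sigma)=\exp(-e^\sigma),\qquad u(\theta)=(\cos\theta,\sin\theta).$$

Consider a family of sequences $(\sigma_k,v_k,a_k)_{k\ge k_0}$, where $v_k,a_k\in R^n$ are unit vectors and $k_0$ may depend on the sequence. A *step* is a tuple

$$(\sigma,v,a,\sigma^+,v^+)=(\sigma_k,v_k,a_k,\sigma_{k+1},v_{k+1})$$

from one of the sequences. For each step put $h=\sigma^{-6}$. Bars will refer to a second step.

**LEMMA 3.1** *Let $1<\omega_-<\omega_+$ and $\gamma>0$. Suppose that all steps satisfy $\sigma>0$, $a^Tv\ge\gamma$, and the following conditions.*

(a) $\log\omega_-+h\le\sigma^+-\sigma\le\log\omega_+-h$.

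(b) $a^Tv^+\ge h$.

(c) *If $\bar\sigma<\sigma+h$ and $\bar\sigma^+>\sigma^+-h$, then either $(\bar\sigma,\bar v,\bar a)=(\sigma,v,a)$ or $\bar a^Tv^+\le-h$.*

*Then there is a finite convex function $f$ satisfying* (3) *such that, for every sequence in the family and all large $k$, the points*

$$x_k=\sum_{j\ge k}\rho(\sigma_j)v_j$$

*satisfy* (1) *with $c_k=1$ and $\delta_k=(1-(a_k^Tv_k)^2)^{1/2}$. If $\sigma_{k+1}-\sigma_k\to\lambda$, this run has order $e^\lambda$.*

*Proof* We keep only the steps with $\sigma\ge\sigma_0$, where $\sigma_0$ is large. All estimates below are uniform over the steps. We use repeatedly that $\exp(-\epsilon he^\sigma)=o(h)$ as $\sigma\to\infty$, for each fixed $\epsilon>0$.

For a step with index $k$, put

$$x^+=x_{k+1},\qquad g=\rho(\sigma)^\tau(a^Tv)\,a,\qquad \ell(x)=g^T(x-x^+/2).$$

By (a), $x^+=\rho(\sigma^+)(v^++o(h))$. Hence (b) gives

$$\|x^+\|\le2\rho(\sigma^+),\qquad \ell(x^+)=\tfrac12g^Tx^+\ge\tfrac14h\|g\|\rho(\sigma^+).\tag{5}$$

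With $p=1+\tau/\omega_-$, define

$$f(x)=\max\Big\{\|x\|^p,\ \sup_{\text{steps}}\ell(x)\Big\}.$$

The upper bound in (a) gives $\tfrac14h\rho(\sigma^+)\ge\rho(\sigma)^{\omega_+}\ge\|g\|^{\omega_+/\tau}$. Therefore

$$\ell(x)\le\|g\|\big(\|x\|-\|g\|^{\omega_+/\tau}\big)\le\|x\|^{1+\tau/\omega_+}.$$

Thus $f$ is finite and convex and satisfies (3).

We next show that $g\in\partial f(x^+)$. The lower bound in (a) gives $\|x^+\|^{p-1}=o(h)\|g\|$, so $\|x^+\|^p\le\ell(x^+)$ by (5). Now take a second step with $\bar g\ne g$. By (5), $\bar\ell(x^+)\le\bar g^Tx^+$. There are three cases.

1. If $\bar\sigma\ge\sigma+h$, then $\|\bar g\|\le\gamma^{-1}\exp(-\tau he^\sigma)\|g\|=o(h)\|g\|$. By (5), $\bar\ell(x^+)\le\ell(x^+)$.

2. If $\bar\sigma<\sigma+h$ and $\bar\sigma^+\le\sigma^+-h$, then $\bar h\ge h/2$ and $\rho(\sigma^+)=o(h)\rho(\bar\sigma^+)$. Applying (5) to both steps gives
$$\bar\ell(x^+)\le\|\bar g\|\big(2\rho(\sigma^+)-\tfrac14\bar h\rho(\bar\sigma^+)\big)\le0.$$

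3. Otherwise (c) gives $\bar a^Tv^+\le-h$. Hence $\bar g^Tx^+\le0$ and $\bar\ell(x^+)\le0$.

So $f(x^+)$ equals the supremum at $x^+$ of those affine functions in the definition of $f$ that have slope $g$. This supremum is itself an affine minorant of $f$ with slope $g$. Hence $g\in\partial f(x^+)$.

Finally, $x_k-x_{k+1}=\rho(\sigma)v$ and

$$\|g-\rho(\sigma)^\tau v\|=\rho(\sigma)^\tau\big(1-(a^Tv)^2\big)^{1/2},$$

which is (1). The last assertion follows from $\|x_k\|\sim\rho(\sigma_k)$. ∎

The first application shows that "countable" cannot be replaced by "finite" in Theorem 2.3.

**THEOREM 3.1** *For every $\omega>1$ there is a finite convex function $f$ on $R^2$, satisfying* (3) *with $\omega_-=\omega$ and $\omega_+=\omega^2$, such that $\Omega_{\rm ex}(f)$ contains $\omega^{1+2^{-j}}$ for all $j\ge4$.*

*Proof* Put $\lambda=\log\omega$ and $\lambda_j=\lambda(1+2^{-j})$. Define the $j$th sequence by

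$$\sigma_k=k\lambda_j,\qquad a_k=v_k=u\Big(\frac{3\pi\sigma_k}{2\lambda}+8\pi2^{-j}\Big),$$

starting so late that $h\le2^{-j}\min\{1,\lambda\}/8$. Then (a) holds. So does (b), since $a^Tv^+=\sin(\tfrac{3\pi}22^{-j})\ge h$.

In (c), let the unbarred step belong to sequence $j$ and the barred step to sequence $i$. The hypothesis gives

$$\lambda_j-h<\sigma^+-\bar\sigma<\lambda_i+h,$$

so $i\le j$. If $i=j$, the two steps coincide. If $i<j$, then $1<(\sigma^+-\bar\sigma)/\lambda<1+2^{1-i}$. The angle from $\bar a$ to $v^+$ is

$$\frac{3\pi}{2}\,\frac{\sigma^+-\bar\sigma}{\lambda}-8\pi(2^{-i}-2^{-j})\in\Big(\pi,\ \frac{3\pi}2-\pi2^{-i}\Big).$$

Hence $\bar a^Tv^+\le-\sin(\pi2^{-i})\le-h$, and Lemma 3.1 applies. ∎

To obtain a continuum of orders, we let runs with nearby orders share their first steps and separate later.

Fix $\kappa>0$ and an interval $J=[\vartheta_-,\vartheta_+]$ with $1<\vartheta_-<\vartheta_+$ and midpoint $\vartheta_c$. Put $\omega_\pm=e^{\kappa\vartheta_\pm}$. Let $m_k$ be the largest power of 2 not exceeding $k^{-5}$. For $\vartheta\in J$, let $\vartheta_k$ be the largest element of $\vartheta_-+m_kZ$ not exceeding $\vartheta$, and set

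$$\sigma_k=\kappa\big(k\vartheta_k+(\vartheta_k-\vartheta_c)k^{-2}\big).$$

In what follows $k$ is large, and all estimates are uniform on $J$. Note that $h\asymp k^{-6}$.

**LEMMA 3.2** *These sequences satisfy* (a), *and $\sigma_{k+1}-\sigma_k\to\kappa\vartheta$. Suppose that step $k$ of $\vartheta$ and step $l$ of $\bar\vartheta$ satisfy the hypothesis of* (c). *Put*

$$d=\bar\vartheta-\vartheta,\qquad \xi=(l+1)\bar\vartheta-(k+1)\vartheta.$$

*Then either $l=k$ and $\bar\vartheta_k=\vartheta_k$, or*

$$l\asymp k,\qquad d\ge1/k,\qquad -O(k^{-2})\le\xi\le d+O(k^{-2}).\tag{6}$$

*Proof* We have $\sigma_k=\kappa k\vartheta+O(k^{-2})$ and

$$\sigma_{k+1}-\sigma_k=\kappa\big(\vartheta-2(\vartheta-\vartheta_c)k^{-3}\big)+O(k^{-4}).$$

This proves the first two assertions.

Suppose that $l=k$. The number $\sigma_k$ increases with $\vartheta_k$, and distinct values of $\vartheta_k$ change it by at least $\kappa km_k>h$. The same holds with $k+1$ in place of $k$. The hypothesis of (c) therefore gives $\bar\vartheta_k\le\vartheta_k$ and $\bar\vartheta_{k+1}\ge\vartheta_{k+1}$. Since the grids are nested, $\bar\vartheta_k=\vartheta_k$.

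Suppose that $l\ne k$. By (a), $\bar\sigma-\sigma$ is bounded, so $l\asymp k$. The hypothesis of (c) now gives $\xi\ge-O(k^{-2})$ and

$$\xi-d=l\bar\vartheta-k\vartheta\le O(k^{-2}).$$

Hence $d\ge-O(k^{-2})$ and $(l-k)\bar\vartheta=\xi-d-kd\le O(k^{-1})$. Thus $l\le k-1$, and so $\xi\le kd-\vartheta$. As $\vartheta\ge\vartheta_->1$, we obtain $d\ge1/k$. ∎

**THEOREM 3.2** *Let $1<\omega_-<\omega_+$.*

(i) *If $n\ge3$ and $\omega_+\le\omega_-^{3/2}$, there is a finite convex function $f$ on $R^n$ satisfying* (3) *such that*

$$\Omega_{\rm ex}(f)=\Omega_\delta(f)=[\omega_-,\omega_+]\quad\text{for every }\delta\in[0,1).$$

(ii) *If $n\ge2$, $0<\delta<1$ and $\omega_+\le\omega_-^{1+\delta/5}$, there is a finite convex function $f$ on $R^n$ satisfying* (3) *such that $\Omega_\delta(f)=[\omega_-,\omega_+]$.*

*Proof* It suffices to treat $n=3$ in (i) and $n=2$ in (ii), since we may add $\|y\|^{1+\tau/\omega_-}$ in further variables $y$.

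We choose $a_k$ and $v_k$ depending only on $k$ and $\vartheta_k$. By Lemma 3.2, it remains to verify $a^Tv\ge\gamma$, condition (b), and the inequality $\bar a_l^Tv_{k+1}\le-h$ under (6). Lemma 3.1 then supplies every order in $[\omega_-,\omega_+]$, and Proposition 2.1 excludes all others.

(i) Choose $\kappa$ so that $\vartheta_-=1.6$. Then $J\subseteq[1.6,2.4]\subset(\pi/2,\pi)$. On this interval the function $z(\vartheta)=\sqrt{-\cos\vartheta}$ is smooth, and both $z$ and $z'$ are bounded below by positive constants. Put

$$V_k=\big(u((k-1)\vartheta_k),\ z(\vartheta_k)+k^{-3/2}\big)\in R^3,\qquad a_k=v_k=V_k/\|V_k\|.$$

Then $1\le\|V_k\|\le2$. Since $\cos\vartheta+z(\vartheta)^2=0$,

$$V_k^TV_{k+1}=2z(\vartheta)k^{-3/2}+O(k^{-2}),$$

which gives (b).

Under (6), the angle between the planar components of $\bar V_l$ and $V_{k+1}$ is, up to $O(k^{-4})$,

$$k\vartheta-(l-1)\bar\vartheta=\bar\vartheta+d-\xi.$$

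It lies within $O(k^{-2})$ of $[\bar\vartheta,\bar\vartheta+d]$. Moreover $\bar\vartheta+d\le3.2<2\pi-\bar\vartheta$, so its cosine is at most $\cos\bar\vartheta+O(k^{-2})$. Therefore

$$\bar V_l^TV_{k+1}\le-z(\bar\vartheta)\big(z(\bar\vartheta)-z(\vartheta)\big)+O(k^{-3/2})\le-\epsilon/k$$

for a fixed $\epsilon>0$, because $d\ge1/k$. This proves (c). As $a_k=v_k$, the runs are exact.

(ii) Choose $\kappa$ so that $\vartheta_-=3\pi/2$. The length of $J$ is then at most $3\pi\delta/10<\delta$. Put

$$v_k=u\big((k+1)\vartheta_k\big),\qquad a_k=u\big((k+2)\vartheta_k-3\pi/2-k^{-3/2}\big).$$

The angle between $a_k$ and $v_k$ is at most $\delta$, so $a_k^Tv_k\ge\cos\delta$ and $\delta_k\le\sin\delta\le\delta$. Also $a_k^Tv_{k+1}=k^{-3/2}+O(k^{-4})$, which gives (b).

Under (6),

$$\bar a_l^Tv_{k+1}=-\sin(\xi+d)+O(k^{-3/2}).$$

Here $1/k-O(k^{-2})\le\xi+d\le2+O(k^{-2})$. The right side is thus at most $-\epsilon/k$ for a fixed $\epsilon>0$, and (c) follows. ∎

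Combining this with Section 2 determines, within an absolute factor, the dimension needed to accommodate a given set of orders.

**COROLLARY 3.1**

(i) *Every interval $[\omega_-,\omega_+]$ with $1<\omega_-<\omega_+<\infty$ equals $\Omega_{\rm ex}(f)$ for some finite convex $f$ satisfying* (3), *in some finite dimension.*

(ii) *Let $\emptyset\ne S\subseteq(1,\infty)$, and let $m$ be the least number of intervals $[\omega,\omega^3]$, $\omega>1$, that cover $S$. If $m<\infty$, the least $n$ for which $S\subseteq\Omega_{\rm ex}(f)$ for some proper closed convex $f$ on $R^n$ satisfies*

$$m/2\le n\le9m.$$

*If $m=\infty$, there is no such $n$.*

*Proof* Let $f$ be a sum of functions $f_j$ from Theorem 3.2(i), in separate triples of variables. Since $0\in\partial f_j(0)$ for each $j$, a run for one summand, completed by zeros, is a run for $f$.

For (i), divide the interval into sufficiently short subintervals. The sum satisfies (3), so Proposition 2.1 applies. For (ii), each $[\omega,\omega^3]$ is covered by three intervals of the form $[\eta,\eta^{3/2}]$, because $(3/2)^3>3$. This gives the upper bound. The remaining assertions follow from Theorem 2.1 and $N(n,0)=2n$. ∎

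## 4 CONCLUDING REMARKS

The functions in Theorems 3.1 and 3.2 have a unique minimizer and satisfy Assumption 1 of [15] with $p=1+\tau/\omega_-<\tau+1$. They therefore lie in the superlinear case (a) of Theorem 2.2 in that paper. Corollary 3.1 shows that, in sufficiently high dimension, a single such function can attain every order allowed by its two growth exponents.

The passage in [15] from summable errors to $\limsup\delta_k<1$ preserves superlinear convergence, but it changes the possible sets of orders. It lowers from three to two the first dimension in which an interval occurs. It also raises the possible number of widely separated orders from linear to exponential in $n$.

The proofs of Theorems 2.1(i), 2.2 and 2.3 use only the monotonicity of $\partial f$ and the relation $0\in\partial f(0)$. They therefore hold for iteration (1) applied to any monotone operator, at any of its zeros. For $\tau=1$, an exact step with $c_k=1$ is a unit gradient step on the Moreau envelope of $f$. The exact examples thus apply also to gradient descent on convex functions with a 1-Lipschitz gradient.

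Our results concern only runs for which the limit defining the order exists. The number of intervals in Theorem 2.1 is optimal, but we do not claim that the exponents $3$, $3/2$ and $1+\delta/5$ are. In the plane, Theorems 2.1, 2.3 and 3.1 leave a finer problem open.

Which countable compact sets occur as the closure of $\Omega_{\rm ex}(f)$ for a convex function of two variables?
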